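# Neural PPO-Clip Converges by Ascent: A Gradient Domination Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal policy optimization with a clipped objective (PPO-Clip) is a standard method in deep reinforcement learning. Huang et al. stated a global convergence rate for a neural variant of it, using a mirror descent analysis that tracks how the critic error changes the clipping decisions. In this paper, we obtain that rate by a short, self-contained argument with two ingredients: (i) an ascent inequality, by which each update gains in proportion to the squared norm of the advantage; (ii) the Cauchy–Schwarz inequality, by which the same norm controls the optimality gap. The proof needs no KL potential, no auxiliary target policy, and no comparison of clipping events. It covers the same classifiers and step sizes as the original theorem, with different constants. Some change is unavoidable: one step of the original proof fails when the effective step size depends on the action, and a three-armed bandit with exact updates violates the published inequality. When that step is valid, we also give a short derivation of the published constants.

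## 1 Introduction

Policy optimization methods improve a policy through a sequence of small updates. PPO [1] keeps the updates small either with a KL penalty (PPO-KL) or by clipping the probability ratio (PPO-Clip). Clipping is easy to implement but hard to analyze, because it can stop different actions at different times.

Global rates are known for policy gradient methods [2, 3] and for neural PPO-KL [4]. Huang et al. [5] viewed PPO-Clip as hinge loss minimization and adapted the analysis of [4] to a neural variant. Their main theorem, restated in [6], gives an $O(1/\sqrt T)$ rate for the standard objective. The later global analyses in [7, 8] concern regularized objectives and do not cover this theorem. This leaves a natural question: *Is there a direct proof of the convergence rate of Neural PPO-Clip?*

The analysis of [5] meets two obstacles. (i) *It compares two clipped updates*, one driven by the true advantage and one by its estimate. This requires a tail bound and a case analysis on signs. (ii) *It needs a common step size.* The KL potential measures progress correctly when all state-action pairs share one step size, and clipping does not preserve this property.

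Two ideas remove both obstacles:

- We use the return itself as the potential. Its first-order change is a weighted average of *squared* advantages, so it suffices to bound each step size from below. The concentrability assumption of [5] then converts this gain into progress toward optimality. The pattern of ascent followed by gradient domination comes from [2, 3].
- We bound the second-order remainder by the variance of the update. The remainder is then absorbed by the first-order gain and the squared approximation error.

**Our Contributions.**

- We prove the general convergence rate of Neural PPO-Clip from two short lemmas (Theorem 1). For error bounds that are nondecreasing in the iteration, as those of [5] are, this gives the published inequality up to a factor independent of $T$ (Corollary 1). For arbitrary error sequences, our bound has their root mean square in place of their mean.
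- We do not prove the published inequality with its exact constants in general. We show that it does not follow from the step size conditions, the concentrability assumption, and the error bounds (Proposition 1).
- We derive the published constants under the conditions that the original proof uses implicitly (Proposition 2).

## 2 Preliminaries

**Markov Decision Processes.** Let $(\mathcal S,\mathcal A,\mathcal P,R,\gamma,\mu)$ be a discounted MDP with a possibly infinite state space, $2\le|\mathcal A|<\infty$, rewards in $[0,R_{\max}]$, and initial distribution $\mu$. A policy $\pi$ has value functions $V^\pi,Q^\pi$ and advantage $A^\pi=Q^\pi-V^\pi$. Its normalized discounted state visitation distribution is $\nu_\pi$, and $\sigma_\pi=\nu_\pi\pi$. An optimal policy $\pi^*$ has visitation distributions $\nu^*,\sigma^*$, and $\pi_0$ is the uniform policy. Define
$$\mathcal L(\pi)=\mathbb E_{\nu^*}[V^\pi],\qquad J(\pi)=(1-\gamma)\,\mathbb E_\mu[V^\pi].$$

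Write $(\mathcal Pu)(s,a)=\mathbb E[u(s')\mid s,a]$. By the definition of $\nu_\pi$, every bounded $u$ satisfies
$$\mathbb E_{\nu_\pi}[u]=(1-\gamma)\,\mathbb E_\mu[u]+\gamma\,\mathbb E_{\sigma_\pi}[\mathcal Pu].\tag{1}$$
For policies $\pi,\pi'$ with value functions $V,Q$ and $V',Q'$, the Bellman equations give
$$V'-V=\langle\pi'-\pi,Q'\rangle+\langle\pi,Q'-Q\rangle,\qquad Q'-Q=\gamma\mathcal P(V'-V).\tag{2}$$
Taking $u=V'-V$ in (1) yields the performance difference identity [9],
$$J(\pi')-J(\pi)=\mathbb E_{\nu_\pi}\langle\pi'-\pi,Q'\rangle.\tag{3}$$

**Neural Networks.** The energy $f_\theta$ and the critic $Q_\omega$ are networks of the form $m^{-1/2}\sum_i b_i\max\{0,\alpha_i^\top(s,a)\}$. They are initialized with independent uniform signs $b_i$ and weights $\alpha_i\sim\mathcal N(0,I_d/d)$. Their weights stay within distances $R_f$ and $R_Q$ of initialization. We use two normalizations implicit in [5]: $\|(s,a)\|_2\le1$, which makes the networks $1$-Lipschitz in their weights, and $R_Q\le R_f$. With $Q_{\rm init}$ the critic at initialization, set
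$$B=\max\Big\{\frac{R_{\max}}{1-\gamma},\ 2\sup|Q_{\rm init}|+2R_Q\Big\},\qquad H=\frac B{1-\gamma}.$$
Thus $0\le Q^\pi\le B$ and $|Q_\omega|\le B/2$.

**Notations:** $\langle\cdot,\cdot\rangle$ is the inner product over actions at a given state, and $\|u\|_p=\mathbb E_p[u^2]^{1/2}$ for a distribution $p$.

## 3 Neural PPO-Clip

### 3.1 The Policy Update

At iteration $t$, the policy is $\pi_t\propto\exp(\tau_t^{-1}f_{\theta_t})$, starting from the uniform policy. Write $A_t,\nu_t,\sigma_t$ for its advantage and visitation distributions, and let $\tilde\sigma_t=\nu_t\pi_0$.

**Policy Evaluation.** Temporal difference learning produces $Q_{\omega_t}$. The estimated advantage is $\hat A_t=Q_{\omega_t}-\langle\pi_t,Q_{\omega_t}\rangle$, so $|\hat A_t|\le B$.

**Policy Improvement.** The generalized objective of [5] is a sum of terms
$$\text{weight}\times\max\{0,\ \epsilon-\operatorname{sign}(\hat A_t)\times\text{classifier}\}.$$
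Standard PPO-Clip has weight $\pi_t|\hat A_t|$ and classifier $\rho-1$, where $\rho$ is the ratio of the candidate policy to $\pi_t$.

Starting from $\pi_t$, the algorithm takes $K$ steps of entropic mirror descent (EMDA) [10] on this objective. Step $k$ multiplies the candidate by $\exp(-\eta g^{(k)})$ and normalizes, where $g^{(k)}$ is the gradient. Define the effective step size $C_t(s,a)$ by $C_t\hat A_t=-\eta\sum_{k<K}g^{(k)}$. The next energy $f_{\theta_{t+1}}$ is fitted by regression to $\tau_{t+1}(C_t\hat A_t+\tau_t^{-1}f_{\theta_t})$. If $\tau_{t+1}e_t$ denotes the residual of this fit, then
$$\pi_{t+1}\propto\pi_t\exp(h_t),\qquad h_t=C_t\hat A_t+e_t.\tag{4}$$
As in [5], $\epsilon_{t+1}$ and $\epsilon_t'$ denote bounds on the improvement and evaluation errors:
$$\tau_{t+1}^2\|e_t\|_{\tilde\sigma_t}^2\le\epsilon_{t+1},\qquad\|\hat A_t-A_t\|_{\sigma_t}^2\le\epsilon_t'.\tag{5}$$

### 3.2 The Published Guarantee

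The following hypotheses are taken from [5].

**Assumption 1 (Effective Step Sizes).** There are $0<L\le U$, possibly depending on $T$, such that $L\le C_t(s,a)\le U$ for all $t,s,a$. Where $\hat A_t=0$, we set $C_t=L$.

In [5] these bounds are called $L_C,U_C$. They are presented as a property of the classifier and written for EMDA run on the true advantage. We apply the property to the run that the algorithm performs. Remark A.1 treats the other formulation.

**Assumption 2 (Concentrability).** For all $t$,
$$\Big\|\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t}\Big\|_{\sigma_t}\le\psi^*,\qquad\Big\|\frac{\pi^*-\pi_t}{\pi_0}\Big\|_{\tilde\sigma_t}\le\phi^*,$$
and $d\nu^*/d\nu\le C_\infty$ for $\nu=\mu$ and $\nu=\nu_t$.

The last bound is assumed in [5] for every state distribution $\nu$. We write $\kappa=\operatorname{ess\,sup}d\nu^*/d\mu\le C_\infty$.

Theorem 1 of [5] asserts that, if also $L=\omega(T^{-1})$ and $U=O(T^{-1/2})$, then
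$$\min_{0\le t\le T}\{\mathcal L(\pi^*)-\mathcal L(\pi_t)\}\le\frac{\log|\mathcal A|+\sum_{t<T}(\varepsilon_t+\varepsilon_t')+TU^2(2\psi^*+M)}{TL(1-\gamma)}.\tag{6}$$
Here
$$\varepsilon_t=C_\infty\phi^*\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}+\psi^*\sqrt{Y\epsilon_t'},\qquad\varepsilon_t'=|\mathcal A|C_\infty\tau_{t+1}^{-2}\epsilon_{t+1},$$
$M=4\mathbb E_{\nu^*}[\max_aQ_{\rm init}^2]+4R_f^2$, and $Y=2M'+2R_{\max}^2/(1-\gamma)^2$, where $M'$ is $M$ with $\nu_t$ in place of $\nu^*$.

The realizability and regularity assumptions of [5] serve only to make the errors in (5) small. Both (6) and our theorem are stated in terms of those errors, so we do not need these assumptions.

## 4 Main Results

### 4.1 Convergence Guarantee of Neural PPO-Clip

We collect the two errors into one quantity:
$$\xi_t=U\sqrt{\epsilon_t'}+\tau_{t+1}^{-1}\sqrt{|\mathcal A|\,\epsilon_{t+1}},\qquad\bar\xi=\Big(\frac1T\sum_{t<T}\xi_t^2\Big)^{1/2}.$$

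**Theorem 1 (General Convergence Rate).** *Under Assumptions 1 and 2, for every $T\ge1$,*
$$\min_{0\le t\le T}\{\mathcal L(\pi^*)-\mathcal L(\pi_t)\}\le\kappa\cdot\frac{2\psi^{*2}+2\psi^*T\bar\xi+32B^2TU^2}{TL(1-\gamma)}.\tag{7}$$
*The term $32B^2TU^2$ can be omitted if $32HU^2\le L$.*

The theorem places no condition on $U/L$. If $L=\omega(T^{-1})$ and $U=O(T^{-1/2})$, then $U^2=o(L)$, so the last term can be omitted for all large $T$.

In [5], the bounds on $\epsilon_{t+1}$ and $\epsilon_t'$ do not depend on $t$, and the temperatures decrease. Hence $\xi_t$ is nondecreasing, and the next corollary applies. Both corollaries are proved in Appendix B.

**Corollary 1 (The Published Form).** *If in addition $\xi_t$ is nondecreasing and $U=O(1)$, then (6) holds with its right side multiplied by a constant independent of $T$.*

**Corollary 2 (Standard PPO-Clip).** *Consider the standard objective with fixed $K$, any clipping range $\epsilon>0$, and $\eta=T^{-1/2}$. Under Assumption 2,*
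$$\min_{0\le t\le T}\{\mathcal L(\pi^*)-\mathcal L(\pi_t)\}\le\kappa\cdot\frac{2\psi^{*2}+2\psi^*T\bar\xi+32B^2K^2}{\sqrt T(1-\gamma)}.$$
*This is $O(1/\sqrt T)$ when $\max_t\varepsilon_t=O(1/T)$, which is the accuracy required in [5].*

### 4.2 Proof of Theorem 1

We state two lemmas, proved in Appendix A, and then deduce the theorem. The first is a smoothness inequality in the spirit of the Fisher–Rao improvement bound of [11].

**Lemma 1 (Ascent Inequality).** *Let $\pi$ be a policy, let $h$ be bounded, and let $\pi^\lambda\propto\pi e^{\lambda h}$. Let $w(s)$ be the largest standard deviation of $h(s,\cdot)$ under $\pi^\lambda(\cdot|s)$ for $\lambda\in[0,1]$. Then*
$$J(\pi^1)-J(\pi)\ge\mathbb E_{\sigma_\pi}[hA^\pi]-H\|w\|_{\nu_\pi}^2.$$

**Lemma 2 (Stepwise Gain).** *If $32HU^2\le L$, then*
$$J(\pi_{t+1})-J(\pi_t)\ge\frac L2\|A_t\|_{\sigma_t}^2-\frac2L\xi_t^2.$$

**Proof of Theorem 1.** Let $\Delta_t=J(\pi^*)-J(\pi_t)$ and $\delta=\min_{0\le t\le T}\Delta_t$. Since $V^{\pi^*}\ge V^{\pi_t}$, the left side of (7) is at most $\kappa\delta/(1-\gamma)$.

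If $32HU^2>L$, then $\delta\le(1-\gamma)B\le32B^2U^2/L$, which proves (7). So assume $32HU^2\le L$ and $\delta>0$.

By (3) with $(\pi,\pi')=(\pi^*,\pi_t)$ and Cauchy–Schwarz,
$$\Delta_t=\mathbb E_{\nu^*}\langle\pi^*-\pi_t,A_t\rangle=\mathbb E_{\sigma_t}\Big[\Big(\frac{d\sigma^*}{d\sigma_t}-\frac{d\nu^*}{d\nu_t}\Big)A_t\Big]\le\psi^*\|A_t\|_{\sigma_t}.\tag{8}$$
Convexity of $x\mapsto1/x$, Lemma 2, and (8) give
$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^2}\ge\frac L{2\psi^{*2}}-\frac{2\xi_t^2}{L\delta^2}.$$
The sum of the left side over $t<T$ is at most $1/\delta$. Rearranging,
$$\delta^2\le p\delta+q^2,\qquad p=\frac{2\psi^{*2}}{TL},\quad q=\frac{2\psi^*\bar\xi}L.$$
Hence $\delta\le p+q$, which gives (7) without its last term. ∎

## 5 Discussions

**The published constants cannot be kept in general.** The proof in [5] deduces from the step size bounds that
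$$\mathbb E_{\nu^*}\langle\pi^*-\pi_t,C_tA_t\rangle\ge L\,\mathbb E_{\nu^*}\langle\pi^*-\pi_t,A_t\rangle,\tag{9}$$
with $C_t$ computed from the true advantage. However, a suboptimal action with positive advantage contributes a negative summand, and a larger step size makes that summand more negative. So (9) can fail. The next result shows that (6) can fail with it.

**Proposition 1 (Counterexample).** *Let $\lambda\ge1$, $\beta>0$, $T\ge1$, $L=\lambda/(\beta T)$, and $U=30e^\lambda L$. Consider one state with three actions and rewards $(4\beta,3\beta,0)$. There is a generalized PPO-Clip objective satisfying Assumption 1 whose exact iterates ($\hat A_t=A_t$, $e_t=0$) obey*
$$\min_{0\le t\le T}\{\mathcal L(\pi^*)-\mathcal L(\pi_t)\}\ge\frac\beta{2(1-\gamma)}=\frac{\lambda/2}{TL(1-\gamma)}.$$
*Assumption 2 holds along the run with $C_\infty=2$, $\phi^*=3$, and $\psi^*=2\exp(30\lambda e^\lambda)$.*

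The proof is in Appendix C. Both of the following choices satisfy $L=\omega(T^{-1})$ and $U=O(T^{-1/2})$. In both, the numerator of (6) tends to $\log3$ for any fixed $M$.

- Fix $\lambda\ge3$ and take $\beta=T^{-1/4}$. All constants in the assumptions are independent of $T$, yet (6) fails for all large $T$. Since $\lambda$ is arbitrary, no function of $|\mathcal A|$ alone can replace $\log|\mathcal A|$.
- Fix $\beta=1$ and take $\lambda=\log\log\log T$. Now the MDP is fixed and $\psi^*=T^{o(1)}$. The right side of (6) tends to zero, while the left side stays above a positive constant.

These examples use exact updates and do not construct networks. They rule out any proof of (6) that, like the original, sees the networks only through (5) and bounds on their size. They leave open a purely asymptotic reading in which both the MDP and $\psi^*$ are fixed and $T$ exceeds a threshold depending on the MDP. Under that reading, our general guarantee is Corollary 1.

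**The published constants have a short proof when (9) holds.**

**Proposition 2 (Published Constants).** *Under Assumptions 1 and 2, if (9) holds for all $t<T$, then (6) holds with its right side multiplied by $\kappa$. For standard PPO-Clip, (9) holds whenever $e^{2K\eta B}<1+\epsilon$, and hence for all large $T$ when $\eta=T^{-1/2}$ and $K,\epsilon$ are fixed.*

The proof is also in Appendix C. The factor $\kappa$ is absent from [5] because that paper imports the identity $(1-\gamma)(\mathcal L(\pi^*)-\mathcal L(\pi_t))=\mathbb E_{\nu^*}\langle\pi^*-\pi_t,A_t\rangle$ from [4], where $\nu^*$ is stationary for $\pi^*$. In that case (1) forces $\mu=\nu^*$, so $\kappa=1$ and Proposition 2 gives exactly (6).

## 6 Concluding Remarks

The convergence rate of Neural PPO-Clip follows from an ascent inequality and gradient domination. The objective enters only through the two bounds on the effective step size, so one proof serves all classifiers that satisfy them. The leading constant depends on concentrability, and the counterexample shows that $\log|\mathcal A|$ alone cannot take its place.

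## References

[1] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, and O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[2] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[3] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[4] B. Liu, Q. Cai, Z. Yang, and Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. arXiv:1906.10306, 2019.

[5] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, H.-Y. Yao, K.-C. Hu, L.-C. Ouyang, and I-C. Wu. Neural PPO-Clip attains global optimality: A hinge loss perspective. arXiv:2110.13799, 2021.

[6] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, and I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

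[7] Y. Liu, Q. Dai, J. Zhang, and Z. Wen. Non-asymptotic global convergence of PPO-Clip. arXiv preprint, 2025.

[8] Q. Dai, Y. Liu, and Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.

[11] R.-A. Lascu, D. Šiška, and Ł. Szpruch. PPO in the Fisher–Rao geometry. arXiv preprint, 2025.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

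[15] R. Jin, S. Li, and B. Wang. On stationary point convergence of PPO-Clip. *ICLR*, 2024.

[16] L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach, and S. Weissmann. Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386, 2026.

[17] J. Su, M. Liu, Y. Zhang, and C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.

[18] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, and D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

# Appendix

## A Proof of the Supporting Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Write $\pi'=\pi^1$, $\nu=\nu_\pi$, and $\sigma=\sigma_\pi$, and use the notation of (2). At each state let $F(\lambda)=\langle\pi^\lambda,Q'\rangle$, with $Q'$ held fixed. Differentiation gives
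$$\dot F=\operatorname{Cov}_{\pi^\lambda}(h,Q'),\qquad\ddot F=\mathbb E_{\pi^\lambda}\big[(h-\langle\pi^\lambda,h\rangle)^2(Q'-F)\big].$$
Since $0\le Q'\le B$, we have $|\dot F|\le Bw/2$ and $|\ddot F|\le Bw^2$ on $[0,1]$. In particular, $|\langle\pi'-\pi,Q'\rangle|\le Bw/2$.

Put $D=\frac B2\|w\|_\nu+\|Q'-Q\|_\sigma$. By (3), Taylor's theorem, and Cauchy–Schwarz,
$$J(\pi')-J(\pi)\ge\mathbb E_\nu[\operatorname{Cov}_\pi(h,Q')]-\tfrac B2\|w\|_\nu^2\ge\mathbb E_\nu[\operatorname{Cov}_\pi(h,Q)]-D\|w\|_\nu.$$
The last covariance term equals $\mathbb E_\sigma[hA^\pi]$, so it remains to show that $D\le H\|w\|_\nu$.

The first identity in (2) gives $\|V'-V\|_\nu\le D$. The second, with Jensen's inequality and (1), gives
$$\|Q'-Q\|_\sigma^2\le\gamma^2\,\mathbb E_\sigma\big[\mathcal P\big((V'-V)^2\big)\big]\le\gamma\|V'-V\|_\nu^2\le\gamma D^2.$$
Thus $D\le\frac B2\|w\|_\nu+\sqrt\gamma D$. Since $2(1-\sqrt\gamma)\ge1-\gamma$, we obtain $D\le H\|w\|_\nu$. ∎

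### A.2 Proof of Lemma 2

We apply Lemma 1 to the update (4). Let $G=\|A_t\|_{\sigma_t}$ and $\bar e(s)=\max_a|e_t(s,a)|$. Since $\bar e^2\le\sum_ae_t^2$, the bounds (5) give
$$U\|\hat A_t-A_t\|_{\sigma_t}+\|\bar e\|_{\nu_t}\le\xi_t.$$
Hence $\|h_t-C_tA_t\|_{\sigma_t}\le\xi_t$, and
$$\mathbb E_{\sigma_t}[h_tA_t]\ge LG^2-\xi_tG.\tag{10}$$

To bound $w$, note that $|C_t\hat A_t|\le UB\le L/(32U)\le1/32$. At a state with $\bar e\ge1/32$, we have $|h_t|\le2\bar e$, so $w\le2\bar e$. At any other state $|h_t|\le1/16$, so $\pi^\lambda\le4\pi_t$ and $w\le2\|h_t\|_{\pi_t}$. In both cases $w\le2(U\|\hat A_t\|_{\pi_t}+\bar e)$, and therefore
$$\|w\|_{\nu_t}\le2(UG+\xi_t).$$

Lemma 1 now gives
$$J(\pi_{t+1})-J(\pi_t)\ge LG^2-\xi_tG-8HU^2G^2-8H\xi_t^2.$$
The claim follows from $\xi_tG\le LG^2/4+\xi_t^2/L$, $8HU^2\le L/4$, and $8H\le L/(4U^2)\le1/L$. ∎

**Remark A.1.** Suppose Assumption 1 is imposed only on the coefficient $\bar C_t$ obtained from the true advantage. To connect $\bar C_t$ with the algorithm, the proof in [5] takes $|C_t|\le U$, and $C_t=\bar C_t$ wherever $\hat A_t$ and $A_t$ have the same sign. At all other pairs, $|\hat A_t|+|A_t|=|\hat A_t-A_t|$. Hence $|C_t\hat A_t-\bar C_tA_t|\le U|\hat A_t-A_t|$ everywhere. This again gives (10), the only step that uses $C_t\ge L$. So Theorem 1 also holds under these hypotheses.

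**Remark A.2.** Theorem 1 holds for each run. If (5) holds only in expectation, apply the theorem to the realized errors. The inequalities of Jensen and Minkowski then give (7) in expectation, with $\mathbb E[B^2]$ in place of $B^2$.

This constant is bounded independently of the width. The contraction principle [12, Theorem 4.12] states, in the case we need, that
$$\mathbb E\sup_{z\in Z}\Big|\sum_ib_i\varphi(z_i)\Big|^2\le4\,\mathbb E\sup_{z\in Z}\Big|\sum_ib_iz_i\Big|^2$$
for bounded $Z\subset\mathbb R^m$ and $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. It gives $\mathbb E\sup Q_{\rm init}^2\le4\,\mathbb E\|m^{-1/2}\sum_ib_i\alpha_i\|_2^2=4$.

## B Proofs of the Corollaries

### B.1 Proof of Corollary 1

Apply Theorem 1 to the first $n=\lceil T/2\rceil$ updates. By monotonicity, their root mean square error is at most $\xi_{n-1}\le\frac2T\sum_{t<T}\xi_t$. The left side of (6) is therefore at most
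$$\kappa\cdot\frac{4\psi^{*2}+4\psi^*\sum_{t<T}\xi_t+32B^2TU^2}{TL(1-\gamma)}.$$
Compare this with (6) term by term, using $Y\ge R_{\max}^2$. A valid factor is
$$\kappa\max\Big\{\frac{4\psi^{*2}}{\log|\mathcal A|},\ \frac{4\psi^*\sqrt{|\mathcal A|}}{C_\infty\phi^*},\ \frac{4\sup_TU}{R_{\max}},\ \frac{16B^2}{\psi^*}\Big\}.\qquad∎$$

### B.2 Proof of Corollary 2

For the standard objective, $g^{(k)}=-\hat A_t\,\mathbf 1\{(\rho^{(k)}-1)\operatorname{sign}(\hat A_t)<\epsilon\}$. So $C_t/\eta$ counts the unclipped steps. The first step is unclipped because $\rho^{(0)}=1$. Theorem 1 therefore applies with $L=\eta$ and $U=K\eta$. The last assertion follows from $\xi_t=O(\varepsilon_t)$. ∎

## C Proofs of the Propositions

### C.1 Proof of Proposition 1

Let $r=U/L=30e^\lambda$. Take $K=1$, $\eta=L$, and the standard objective, except that the weight of action $2$ is multiplied by $r$ when its advantage is positive. Then $C_t(2)=U$ if $A_t(2)>0$, and every other coefficient equals $L$.

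Put $b=\beta L=\lambda/T$, and define
$$x_t=\frac{\pi_t(2)}{\pi_t(1)},\qquad y_t=\frac{\pi_t(3)}{\pi_t(1)},\qquad z_t=e^{bt}x_t.$$
Since $A_t(2)=\beta(3\pi_t(3)-\pi_t(1))$, the update (4) gives
$$y_t=e^{-4bt},\qquad z_0=1,\qquad z_{t+1}=z_t\exp\Big(\frac{(r-1)\,b\,\max\{3y_t-1,0\}}{1+x_t+y_t}\Big).$$
Thus $z_t$ is nondecreasing and $1+x_t+y_t\le3z_t$. While $bt\le1/10$, we have $y_t\ge e^{-2/5}>2/3$, and so $z_{t+1}\ge z_t+(r-1)b/3$. For all $t\le T$, it follows that
$$z_t\ge1+\frac{r-1}3\min\Big\{bt,\frac1{10}\Big\}\ge1+(e^\lambda-1)\frac{bt}\lambda\ge e^{bt}.$$
The second inequality uses $\min\{bt,1/10\}\ge bt/(10\lambda)$, and the third uses convexity of the exponential on $[0,\lambda]$.

Hence $x_t\ge1$ and $\pi_t(1)\le1/2$. Each suboptimal action loses at least $\beta$ per step, which gives the lower bound.

For Assumption 2, the recursion gives $x_t\le z_t\le e^{2r\lambda}$. The square of the first norm is $1/\pi_t(1)-1=x_t+y_t\le2e^{2r\lambda}$. The square of the second is $3\sum_a(\pi^*(a)-\pi_t(a))^2\le6$. All state distributions coincide. ∎

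### C.2 Proof of Proposition 2

We use the usual exponential weights argument, as in [2]. Hoeffding's lemma [13] states that $\log\mathbb E[e^X]\le\mathbb E[X]+\ell^2/8$ if $X$ lies in an interval of length $\ell$.

Let $\bar q(s)=\max_a|Q_{\omega_t}(s,a)|$ and $\bar e(s)=\max_a|e_t(s,a)|$. Because $\min_a\hat A_t\le0\le\max_a\hat A_t$, the values of $h_t(s,\cdot)$ lie in an interval of length $2U\bar q+2\bar e$. Therefore
$$\mathrm{KL}(\pi^*\|\pi_t)-\mathrm{KL}(\pi^*\|\pi_{t+1})=\langle\pi^*,h_t\rangle-\log\langle\pi_t,e^{h_t}\rangle\ge\langle\pi^*-\pi_t,h_t\rangle-U^2\bar q^2-\bar e^2.$$

Take expectations under $\nu^*$. The Lipschitz property gives $\mathbb E_{\nu^*}[\bar q^2]\le M$, and (5) gives $\mathbb E_{\nu^*}[\bar e^2]\le\varepsilon_t'$. In the inner product, split $h_t=C_tA_t+e_t+C_t(\hat A_t-A_t)$.

- The first part contributes at least $L\Delta_t$, by (9).
- The second contributes at least $-C_\infty\phi^*\tau_{t+1}^{-1}\sqrt{\epsilon_{t+1}}$, by Cauchy–Schwarz under $\tilde\sigma_t$.
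- The third contributes at least $-\psi^*U\zeta$, as in (8), where $\zeta=\|\hat A_t-A_t\|_{\sigma_t}$. Since $\zeta^2\le2\|Q_{\omega_t}\|_{\sigma_t}^2+2\|A_t\|_{\sigma_t}^2\le Y$, we have $U\zeta\le U^2+\zeta^2\le U^2+\sqrt{Y\epsilon_t'}$.

Summing over $t$ and using $\mathrm{KL}(\pi^*\|\pi_0)\le\log|\mathcal A|$, we get
$$L\sum_{t<T}\Delta_t\le\log|\mathcal A|+\sum_{t<T}(\varepsilon_t+\varepsilon_t')+TU^2(\psi^*+M).$$
The first claim follows from $\mathcal L(\pi^*)-\mathcal L(\pi_t)\le\kappa\Delta_t/(1-\gamma)$.

For standard PPO-Clip, every inner ratio lies in $[e^{-2K\eta B},e^{2K\eta B}]$. If $e^{2K\eta B}<1+\epsilon$, no step is clipped, so $C_t\hat A_t=K\eta\hat A_t$. We may then take $C_t\equiv K\eta$, since its value where $\hat A_t=0$ does not affect (4). Now (9) follows from $\Delta_t\ge0$. ∎

## D Supplementary Related Works

**Ascent and Gradient Domination.** The recursion for $1/\Delta_t$ is standard in smooth optimization, and related recursions drive the tabular analyses in [3, 14]. The $\sqrt\gamma$-contraction used in Lemma 1 is a standard property of discounted visitation norms. For PPO-Clip, the closest arguments are those of [7, 8], which combine ascent with a Łojasiewicz inequality for regularized tabular objectives. The works [15, 16, 17] establish convergence toward stationarity. Theorem 1 concerns the unregularized objective on a general state space, with action-dependent step sizes and mean square approximation errors.

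**Loss of Coverage.** In Proposition 1, a good but suboptimal action takes probability away from the optimal one. A similar mechanism slows softmax policy gradient, and [18] analyzes it under the name coverage collapse.
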